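\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Stability in Sharing Networks with Endogenous Unions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $(\alpha,\beta)$-power indices of Aleandri, Ciardiello and Di Liddo reward a firm for the licenses, worth $\alpha\ge0$, and the sublicenses, worth $\beta\ge 0$, that it originates outside its sector. We make the sectors endogenous. On a fixed undirected network, each of $n$ firms chooses one of $r$ sectors to maximize its index, and pays a cost per link when it switches. We determine the order of the least cost that guarantees, in every network, a partition from which no single firm wishes to move. This cost is zero if $\beta=0$. For fixed parameters with $\beta>0$ and large $n$, it is positive but at most $\beta/2$ when $r=2$, and it is $\Theta(\beta\log n)$ for every fixed $r\ge3$. With three sectors, therefore, no finite cost stabilizes all networks, however small the positive value of a sublicense.

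We then consider all indices that value an external link by a nonnegative, continuous, nonincreasing function $F$ of the share of the partner's links that lead to the firm's sector. For $r\ge3$, a finite cost stabilizes all networks if and only if $\int_0^1F<\infty$. If the integral diverges, the least stabilizing cost of a given network is NP-hard to approximate within any constant factor.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The value of a technology-sharing agreement depends on who competes with whom. A firm gains from licensing to partners in other markets, and gains again when they pass the technology on. The second gain must be divided with the rivals that reach the same partners. A firm that repositions itself in another market can therefore change its power without signing a single new agreement. It also changes the power of its partners and of their partners, who may wish to reposition in turn.

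\citet{ACD} measure this kind of power on graphs with \emph{a priori} unions, where the unions are industrial sectors. They show that their $(\alpha,\beta)$-power index is the Shapley value of a licensing game, and they characterize it axiomatically. The partition into sectors is given. The first problem they leave open is to understand what happens when it responds to the distribution of power. The idea of letting a value govern the formation of unions goes back to \citet{HK}. Here it leads to two questions. Is there always a partition that firms do not wish to change? If not, how large must the cost of changing sector be? We answer the first question, and the second up to a constant factor, for unilateral moves among a fixed number of sectors.

In Section~\ref{sec:game}, we define the game of sector choice. It is a hedonic game \citep{BJ} with a bounded number of coalitions. For $\beta=0$ and $\alpha>0$ it is the max $r$-cut game, in which a maximum cut is a Nash equilibrium. That game has been studied for unilateral moves \citep{KPR} and for moves by groups \citep{GM,CFGM,Gogoi}. Sublicensing adds a congestion effect. Cut games and congestion games both have exact potentials \citep{Rosenthal,MS}. In our game, however, the congested resources are the players themselves, and each player is unavailable to its own sector. We compute the resulting error in Rosenthal's potential and obtain a switching cost that guarantees convergence. This step follows the method of approximate potentials \citep{CR,GP}.

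In Section~\ref{sec:cost}, we state the main result for the $(\alpha,\beta)$-power indices. Whenever $\beta>0$, some networks have no stable partition. With two sectors, a cost of $\beta/2$ per link restores existence. With any fixed number $r\ge3$ of sectors, the necessary cost per link is of order $\beta\log n$, although average power per link is bounded. The difficult part is the lower bound. Large lower bounds for approximate equilibria are known in weighted congestion games \citep{CGGPW}, where one is free to design weights and strategy sets. Here all firms have the same strategies and the same payoff rule, and links are undirected and unweighted. Every asymmetry has to be produced by the graph and has to be present in every candidate equilibrium.

In Section~\ref{sec:char}, we ask which indices avoid this instability. \citet{GMW} characterize the sharing rules that guarantee exact equilibria in cost sharing games, and \citet{KS} do so for symmetric coordination games on networks with at least three colors. In both cases the answer is a family of Shapley values. Our conclusion goes in the other direction. For $r\ge3$, within a class of local indices that contains the $(\alpha,\beta)$-family, a bounded switching cost suffices exactly when a certain integral is finite. For $\beta>0$ the Shapley value of the licensing game fails this test. So does every index in the class that pays each sector a fixed positive fraction of its worth.

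The Appendix contains the proofs.

\section{A game of sector choice in Sharing Networks}\label{sec:game}

A \emph{network} is a finite simple undirected graph $(N,E)$ whose nodes are firms. There are $r\ge2$ sectors, and $[r]=\{1,\dots,r\}$. An \emph{assignment} $\sigma:N\to[r]$ places firm $i$ in sector $\sigma_i$. The unions are the sets $\sigma^{-1}(c)$.

\paragraph{Preliminary notation}
\begin{itemize}
\item[-] $N(i)$ is the set of neighbors of $i$, and $d_i=|N(i)|$. A \emph{leaf} is a firm of degree one.
\item[-] $k_j(c)$ is the number of neighbors of $j$ in sector $c$.
\item[-] $H_m=1+1/2+\dots+1/m$.
\end{itemize}

\begin{definition}
A \emph{kernel} is a continuous nonincreasing function $F:(0,1]\to[0,\infty)$. Its \emph{share index} is
\[
\phi_i^F(\sigma)=\sum_{j\in N(i):\ \sigma_j\ne\sigma_i}F\!\left(\frac{k_j(\sigma_i)}{d_j}\right).
\]
\end{definition}

An external partner is thus worth less when more of its links already lead to the firm's own sector. For $\alpha,\beta\ge0$, the $(\alpha,\beta)$-power index of \citet{ACD} is the share index of
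\[
F_{\alpha,\beta}(x)=\alpha+\beta\,\frac{1-x}{x}.
\]

A firm that changes sector has to renegotiate its agreements. We charge it $\lambda\ge0$ for each of them.

\begin{definition}
A change of sector by one firm $i$ is \emph{$\lambda$-profitable} if it raises $\phi_i^F$ by more than $\lambda d_i$. An assignment is \emph{$\lambda$-stable} if it admits no such move.

We write $\lambda_r(n)$ for the least $\lambda\ge0$ such that every network with at most $n$ firms has a $\lambda$-stable assignment. We write $\bar\lambda_r(n)$ for the least $\lambda\ge0$ such that, in all these networks, every sequence of $\lambda$-profitable moves is finite.
\end{definition}

Both quantities depend on $F$, and $\lambda_r(n)\le\bar\lambda_r(n)$. The $0$-stable assignments are the pure Nash equilibria. A network that is not stabilized by a cost $\lambda$ per link is not stabilized by a lump-sum cost $\lambda$ either.

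We allow empty sectors. The nonexistence results also hold if sectors must remain nonempty: among $r+1$ disjoint copies of a network, one contains no firm that is alone in its sector.

\begin{proposition}\label{prop:upper}
Let $F$ be a kernel and $n\ge2$.
\begin{enumerate}[(i)]
\item For every $r\ge2$,
\[
\bar\lambda_r(n)\le\max_{1\le d<n}\ \frac1d\sum_{t=1}^d\big(F(t/d)-F(1)\big)\le\int_0^1F(x)\,dx-F(1).
\]
\item $\lambda_2(n)\le\big(F(1/2)-F(1)\big)/2$.
\end{enumerate}
\end{proposition}

For $F_{\alpha,\beta}$, the maximum in (i) is $\beta(H_{n-1}-1)\le\beta\ln n$. The next example shows where the logarithm comes from.

\begin{example}\label{ex:star}
Let $F=F_{\alpha,\beta}$, and let a firm $h$ in sector $1$ have $d$ neighbors, none in sector $2$. Suppose that $m$ of them enter sector $2$, one at a time. On arrival, entrant $t$ obtains $\alpha+\beta(d/t-1)$ from $h$. These rewards add up to $\beta dH_m+(\alpha-\beta)m$, although sector $2$ never receives more than $(\alpha+\beta)d$ from $h$ at any one time.
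\end{example}

Our constructions use these entry rewards to induce $h$ itself to change sector, after which the process starts again.

\section{On the cost of stability}\label{sec:cost}

Proposition~\ref{prop:upper}(i) controls every sequence of moves from every initial assignment. One might expect a much smaller cost to suffice for the existence of one stable assignment. With three or more sectors, this is false.

\begin{theorem}\label{thm:main}
Let $F=F_{\alpha,\beta}$ with $\alpha\ge0$ and $\beta>0$.
\begin{enumerate}[(i)]
\item For all sufficiently large $n$, we have $0<\lambda_2(n)\le\beta/2$.
\item For every $r\ge3$ there is a constant $C_r>0$, depending only on $r$, such that
\[
\frac{\beta\ln n}{C_r}\le\lambda_r(n)\le\beta\ln n
\qquad\text{whenever }\ \ln n\ge C_r\Big(1+\frac\alpha\beta\Big).
\]
\end{enumerate}
In particular, for each $r\ge2$, the $(\alpha,\beta)$-power index guarantees a Nash equilibrium in every network only in the remaining case $\beta=0$.
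\end{theorem}

To see the scale of (ii), note that a firm $j$ contributes at most $(\alpha+(r-1)\beta)d_j$ in total to the indices of its neighbors. Average power per link is therefore bounded independently of $n$. The necessary switching cost exceeds this average by an unbounded factor. Moreover, $\alpha$ affects only the range of $n$ in (ii). Valuable primary licenses do not remove the instability.

For convergence, we also determine the leading constant.

\begin{proposition}\label{prop:cycle}
Fix $r\ge3$, $\alpha\ge0$ and $\beta>0$, and let $F=F_{\alpha,\beta}$. As $n\to\infty$,
\[
\beta\big(\ln n-2\ln\ln n-O(1)\big)\le\bar\lambda_r(n)\le\beta\ln n .
\]
\end{proposition}

\section{On the characterization of stabilizable indices}\label{sec:char}

Call a share index \emph{stabilizable} for $r$ sectors if $\sup_n\lambda_r(n)<\infty$. By Proposition~\ref{prop:upper}(ii), every share index is stabilizable for two sectors. The next theorem settles all other cases.

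\begin{theorem}\label{thm:test}
Let $r\ge3$ and let $F$ be a kernel. The following are equivalent.
\begin{enumerate}[(i)]
\item For some finite $\lambda$, every network has a $\lambda$-stable assignment.
\item For some finite $\lambda$, every sequence of $\lambda$-profitable moves in every network is finite.
\item $\int_0^1F(x)\,dx<\infty$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $F(x)=\alpha+\beta(x^{-\gamma}-1)$ with $\alpha\ge0$ and $\beta,\gamma>0$. If $\gamma<1$, the cost $\beta\gamma/(1-\gamma)$ guarantees convergence in every network. If $\gamma\ge1$ and $r\ge3$, no finite cost guarantees even existence. The $(\alpha,\beta)$-power index is the boundary case $\gamma=1$.
\end{example}

The stabilizable indices in this example leave part of the value of sublicensing undistributed. This is unavoidable. In the licensing game of \citet{ACD}, the worth of a union $S$ is
\[
\nu(S)=\alpha\sum_{i\in S}|N(i)\setminus S|+\beta\sum_{j\notin S:\ N(j)\cap S\ne\emptyset}|N(j)\setminus S| .
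\]

\begin{corollary}\label{cor:eff}
Let $r\ge3$, $\alpha\ge0$ and $\beta,\delta>0$. No stabilizable share index satisfies $\sum_{i\in S}\phi^F_i(\sigma)\ge\delta\,\nu(S)$ for every network, assignment $\sigma$ and union $S$.
\end{corollary}

Finally, networks that need a large switching cost are hard to recognize. We use the following form of a theorem on hypergraph coloring.

\begin{theorem}[\citealp{GL}]\label{thm:GL}
Fix integers $Q,r\ge2$. Given a $Qr$-uniform hypergraph, it is NP-hard to distinguish between the following cases: some $r$-coloring uses every color at least $Q-1$ times in every hyperedge; or every $r$-coloring has a monochromatic hyperedge.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $r\ge3$ and a kernel $F$ with $\int_0^1F=\infty$. Put $\lambda_0=F(1/(6r^2))$ and fix $\lambda\ge\lambda_0$. It is NP-hard to distinguish networks that have a $\lambda_0$-stable assignment from networks that have no $\lambda$-stable assignment. Hence the least cost at which a given network has a stable assignment is NP-hard to approximate within any constant factor.
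\end{theorem}

\section*{Concluding Remarks}

When firms choose their sectors, the instability of the $(\alpha,\beta)$-power indices is due entirely to sublicensing. It is bounded for two sectors and logarithmic in the number of firms for any larger fixed number of sectors. For general share indices and $r\ge3$, boundedness depends only on how the first entrants to a partner are rewarded, through the integral of the kernel near zero.

These are worst-case results, and the networks that prove them are large. We have not determined the best constant in Theorem~\ref{thm:main}(ii) or the value of $\sup_n\lambda_2(n)$. Our switching cost is additive. We leave open whether a cost proportional to a firm's current power, with a factor independent of $n$, stabilizes every network for $r\ge3$.

\section*{Appendix: Proofs}

Extend $F$ by setting $F(x)=F(1)$ for $x>1$. For neighbors $i$ and $j$, the \emph{offer} of $j$ to $i$ for sector $c$ is
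\[
o_{ji}(c)=\begin{cases}
F\Big(\dfrac{1+|\{l\in N(j)\setminus\{i\}:\sigma_l=c\}|}{d_j}\Big)&\text{if }c\ne\sigma_j,\\[2mm]
0&\text{if }c=\sigma_j.
\end{cases}
\]
If $i$ chooses $c$ and the other firms stay, its power is $\sum_{j\in N(i)}o_{ji}(c)$. Every offer of $j$ lies in $[0,F(1/d_j)]$.

\begin{proof}[\bf Proof of Proposition~\ref{prop:upper}]
(i) Put $G_j(k)=\sum_{t=1}^k(F(t/d_j)-F(1))$, which is nonnegative and nondecreasing in $k$. Define the Rosenthal-type function
\[
\Psi(\sigma)=F(1)\,\big|\{\{i,j\}\in E:\sigma_i\ne\sigma_j\}\big|+\sum_{j\in N}\ \sum_{c\ne\sigma_j}G_j(k_j(c)).
\]
Let $i$ move from $a$ to $b$. The changes in the first term and in the terms with $j\in N(i)$ add up to the change $\Delta\phi_i^F$ in its power. The only other term that changes has $j=i$. Therefore
\[
\Delta\Psi=\Delta\phi^F_i+G_i(k_i(a))-G_i(k_i(b))\ge\Delta\phi_i^F-G_i(d_i).
\]
If $\lambda$ is the maximum in the statement, every $\lambda$-profitable move strictly increases $\Psi$. The second inequality holds because $F$ is nonincreasing.

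(ii) Take a maximum cut. Every firm has at least half of its neighbors in the other sector, so $i$ has power at least $F(1)d_i/2$. After a move, it is paid by at most $d_i/2$ neighbors, each of which offers at most $F(1/2)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:cycle}]
The upper bound follows from Proposition~\ref{prop:upper}. For the lower bound, rescale so that $\beta=1$. Take an integer $m$ with $\lambda:=\ln m>\alpha+5$, and put
\[
d=\lceil10m\lambda\rceil,\qquad J_0=\lfloor\lambda d+m(\alpha+1)\rfloor+1,\qquad J_t=\lfloor d/t-2\lambda-2\rfloor\quad(1\le t\le m).
\]
A \emph{connector} of strength $J$ between two firms is a new firm adjacent to both and to $2J-2$ leaves. Take firms $h,w,x_1,\dots,x_m$. Link $h$ to every $x_t$ and to $d-m-1$ leaves. Add a connector of strength $J_0$ between $w$ and $h$, and one of strength $J_t$ between $w$ and $x_t$. The degrees of $h$, $w$ and $x_t$ are $d$, $m+1$ and $2$.

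All connectors and leaves stay in sector $3$, and the other firms use sectors $1$ and $2$. A connector of strength $J$ then pays each of its two firms $J$ more when they are in different sectors than when they are together.

Start with $w$ in sector $2$ and $h,x_1,\dots,x_m$ in sector $1$. Let $x_1,\dots,x_m$ move to sector $2$, in this order. Firm $x_t$ gains $F(t/d)-J_t>2\lambda$. Next let $w$ move to sector $1$. Since $H_m\ge\lambda+1/2$, it gains
\[
\sum_{t=1}^mJ_t-J_0\ge d/2-m(2\lambda+\alpha+5)>\lambda(m+1).
\]
Finally let $h$ move to sector $2$, gaining $J_0-m(\alpha+1)>\lambda d$. We have reached the initial assignment with sectors $1$ and $2$ exchanged, so $\lambda$-profitable moves can continue forever. The network has $O(m\ln^2m)$ firms. Taking $m$ of order $n/\ln^2n$ proves the bound.
\end{proof}

The nonexistence results for $r\ge3$ rest on four lemmas. In all four, we fix $r\ge3$, $\lambda\ge0$ and a kernel with $\int_0^1F=\infty$. In particular, $F$ is unbounded. ``Stable'' and ``profitable'' refer to this $\lambda$.

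Lemma~\ref{lem:leaves} uses leaves to control the offers of a large firm. Lemma~\ref{lem:circuit} turns the cycle above into a graph with no stable assignment, provided two firms steer their neighbors into complementary sets of sectors. Lemma~\ref{lem:block} produces the second firm from the first. Lemma~\ref{lem:trap} produces the first from any sufficiently large set of firms in one sector.

We track sizes in the \emph{licensing case}, meaning $F=F_{\alpha,1}$ and $\lambda\ge\alpha+1$. In that case, for $x,y\in(0,1]$,
\[
1/x-1\le F(x)\le\lambda+1/x,\qquad F(x)-F(y)=1/x-1/y .
\]
The degrees and coefficients of all polynomial bounds below depend only on $r$.

The \emph{price} of sector $c$ at $j$ is $\pi_j(c)=F((k_j(c)+1)/d_j)$ if $c\ne\sigma_j$, and $\pi_j(\sigma_j)=0$. We always have $o_{ji}(c)\ge\pi_j(c)$, with equality if $\sigma_i\ne c$.

\begin{lemma}\label{lem:leaves}
For all $M,K\ge1$ there are positive integers $b,\ell$, with $\ell+K\le b$, having the following property. Suppose the neighbors of $j$ consist of $b$ firms, called \emph{principal}, of $\ell$ leaves, and of at most $K$ other firms. Then, in every stable assignment:
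\begin{enumerate}[(a)]
\item $o_{ji}(c)\le\pi_j(c)+1$ for all $i\in N(j)$ and all $c$;
\item if a sector $c\ne\sigma_j$ contains no principal neighbor, then $\pi_j(c)\ge M$ and $c$ contains one of the $\ell$ leaves.
\end{enumerate}
In the licensing case, $b$ is bounded by a polynomial in $\lambda,M,K$.
\end{lemma}

\begin{proof}
Choose $\varepsilon\le1/2$, the reciprocal of an integer, with $F(2\varepsilon)\ge M$. Choose $\delta>0$ with $F(2\delta)>F(\varepsilon/(2r))+\lambda$. Take a multiple $b$ of $1/\varepsilon$ so large that
\[
\ell:=\varepsilon b\ge K+1,\qquad\delta b>K,\qquad F(x)-F(x+1/b)\le1\ \text{ for all }x\ge\delta.
\]
The last condition can be met by uniform continuity. In the licensing case it holds for $b\ge\delta^{-2}$, which gives the size bound. Note that $\ell+K\le b\le d_j\le2b$.

Some sector contains at least $\ell/r$ of the leaves. Such a leaf has power at most $F(\varepsilon/(2r))$. Its stability gives $\pi_j(c)\le F(\varepsilon/(2r))+\lambda$ for every $c$. For $c\ne\sigma_j$, it follows that $k_j(c)+1>2\delta d_j$, and hence
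\[
k_j(c)\ge\delta d_j>K.
\]
The first inequality proves (a). If $c$ contains no principal neighbor, the second shows that it contains one of the leaves. In that case we also have $k_j(c)+1\le\ell+K+1\le2\varepsilon d_j$, so $\pi_j(c)\ge M$.
\end{proof}

Let $\emptyset\ne R\subsetneq[r]$ and $R^c=[r]\setminus R$. In a given assignment, call $j$ an \emph{$(R,\eta,M)$-selector} if $\sigma_j\notin R$ and, for every $i\in N(j)$,
\[
|o_{ji}(c)-o_{ji}(c')|\le\eta\quad(c,c'\in R),\qquad
o_{ji}(c)\ge o_{ji}(c')+M\quad(c\in R,\ c'\in R^c).
\]
Define the nondecreasing function $\mu(K)=K(\lambda+F(1/K))+1$. We use the following observation.

\smallskip
\noindent\emph{Confinement.} Suppose $i$ is adjacent to an $(R,\eta,\mu(K))$-selector in a stable assignment, and $i$ and all its other neighbors have degree at most $K$. Then $\sigma_i\in R$. Otherwise, a move into $R$ would gain at least $\mu(K)-KF(1/K)>\lambda d_i$.

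\begin{lemma}\label{lem:circuit}
Let $2\le q\le r-1$ and $\eta\ge0$. There is a graph, called a \emph{circuit}, with two distinguished firms $U,V$ and some number $K$ of firms in total, having the following property. Suppose a network contains the circuit, and no firm of the circuit other than $U,V$ has additional links. Then there is no stable assignment in which, for some $R$ with $|R|=q$, firm $U$ is an $(R,\eta,\mu(K))$-selector and $V$ is an $(R^c,\eta,\mu(K))$-selector.

In the licensing case, $K$ is bounded by a polynomial in $e^\lambda$ and $\eta$.
\end{lemma}

\begin{proof}
Every firm of the circuit other than $U,V$ will be adjacent to exactly one of them. We call it \emph{active} if it is adjacent to $U$, and \emph{passive} if it is adjacent to $V$. The active firms are
\[
z_2,\dots,z_{2q},\qquad w,\qquad h,\ h',\qquad v_1,\dots,v_{2m},
\]
where $m$ is chosen below. We call $h,h'$ the \emph{hubs}, and write
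\[
z_1=V,\qquad e_c=z_{q+c}\quad(1\le c\le q),\qquad x_t=v_{2t-1},\quad y_t=v_{2t}\quad(1\le t\le m).
\]

Let $A$ be a set of active firms and let $D\ge|A|+1$. A \emph{cell} of size $D$ on $A$ is a new passive firm $p$ of degree $D$. Its neighbors are $V$, the members of $A$, and $D-|A|-1$ new passive firms adjacent only to $p$ and $V$. A \emph{tie} between two active firms $u,u'\notin\{z_2,\dots,z_q\}$ is a cell on $\{z_2,\dots,z_q,u,u'\}$. A tie of size $D$ has \emph{strength} $F(2/D)-F(3/D)$.

\medskip\noindent\emph{STEP 1: Parameters.}
For $k=1,2$, the difference $F(k/D)-F((k+1)/D)$ is unbounded in the integer $D$. Indeed, a bound $C$ would give $F(k/D)\le C+F(k/D')$ for $D'=\lceil kD/(k+1)\rceil$. Iterating, we would get $F(x)=O(1+\ln(1/x))$, which is integrable. In particular, there are ties of arbitrarily large strength.

Put $\Lambda=\eta+\lambda(r+8)$. Choose attainable strengths $B_0\ge2\lambda+4$ and $B>\Lambda$. Choose an integer $\rho$ with
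\[
\rho\ge\max\{2r,\ B,\ F(1/(r+8))\},\qquad F(2/\rho)\ge B.
\]
Put $d=\rho m$ and $d'=d-m-q+1$. Then $d>\eta$ and $d/2\le d'\le d$.

For $1\le t\le m$, let $J_t$ be the strength of a tie of size $D_t=\lfloor2d/t\rfloor$. Since $5d/(3t)\le D_t\le2d/t$, and so $3/D_t\le2/\rho$, we have
\begin{equation}\label{eq:J}
F\Big(\frac{6t}{5d}\Big)-F\Big(\frac{3t}{2d}\Big)\le J_t\le F\Big(\frac td\Big)-B.
\end{equation}
All $J_t$ are nonnegative. For every small $\theta>0$, Riemann sums therefore give
\begin{align*}
\liminf_{m\to\infty}\frac1d\sum_{t=1}^mJ_t
&\ge\int_\theta^{1/\rho}\big(F(6x/5)-F(3x/2)\big)\,dx\\
&\ge\frac16\int_{3\theta/2}^{6/(5\rho)}F-\frac23\int_{6/(5\rho)}^{3/(2\rho)}F.
\end{align*}
The last expression tends to infinity as $\theta\to0$. Hence we can fix $m$ such that
\begin{equation}\label{eq:sum}
\sum_{t=1}^mJ_t\ge(2B_0+2\lambda+2)\,d.
\end{equation}

\medskip\noindent\emph{STEP 2: Construction.}
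Add the following links and cells. The degrees of the active firms do not depend on the sizes of the cells, so the sizes can be chosen in the order listed.
\begin{itemize}
\item[(C1)] Link each hub directly to $x_1,\dots,x_m$, and give it $d'$ ties of strength $B_0$ with $w$.
\item[(C2)] Give $x_t$ a tie of strength $J_t$ with $w$, and two ties with $e_2$, of strengths $J_t$ and $B$. Give $y_t$ a tie of strength $B$ with $w$.
\item[(C3)] Let $c_s=1$ for odd $s$ and $c_s=2$ for even $s$. For $1\le s<2m$, put a tie of strength $L_s$ between each two of $v_s,v_{s+1},e_{c_s}$. Call these three ties \emph{triangle $s$}. With $L_0=0$ and $P=4F(1/d)+B$, choose $L_s\ge L_{s-1}+P+\Lambda$.
\item[(C4)] Give each $u\in\{w,h,h',v_1,\dots,v_{2m}\}$ a tie with each of $e_3,\dots,e_q$. Its strength must exceed $\eta+\lambda d_u+\sum_jF(1/d_j)$, where $j$ ranges over the neighbors of $u$ arising from (C1)--(C3).
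\item[(C5)] For $j=2q,2q-1,\dots,2$, add a cell $p_j$ on $\{z_2,\dots,z_j\}$. Let $k=1$ if $j\le q$, and $k=2$ otherwise. Choose its size $D$ so that
\[
F(k/D)-F((k+1)/D)>\eta+\lambda d_{z_j}+\sum_pF(1/d_p),
\]
where $p$ ranges over the other cells adjacent to $z_j$. Their sizes have already been fixed.
\end{itemize}
Each hub has degree $1+m+d'+(q-2)=d$. Firm $w$ has degree at most $2d$, and each $v_s$ has degree at most $r+8$.

In the licensing case, $F(k/D)-F((k+1)/D)=D/(k(k+1))$. We can therefore take $B_0=O(\lambda)$ and $B,\rho=O(\lambda+\eta)$. By \eqref{eq:J}, $\sum_tJ_t\ge dH_m/6$, so \eqref{eq:sum} holds with $\ln m=O(\lambda)$. The smallest admissible sizes in (C3)--(C5) are then polynomially bounded in $e^\lambda$ and $\eta$, and so is $K$.

\medskip\noindent\emph{STEP 3: Reduction to two sectors.}
Suppose that a stable assignment as in the statement exists. By confinement, active firms lie in $R$ and passive firms lie in $R^c$. Also $\sigma_U\in R^c$ and $\sigma_V\in R$. Consequently, a cell of size $D$ on $A$ offers $F((1+t)/D)$ to $u\in A$ for $c\in R$, where $t$ counts the firms of $(A\cup\{V\})\setminus\{u\}$ in sector $c$.

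By (C5), for $2\le j\le q$, firm $z_j$ lies in a sector containing none of $z_1,\dots,z_{j-1}$. Otherwise, moving to such a sector of $R$ would be profitable. Thus $z_1,\dots,z_q$ occupy every sector of $R$ once. In the same way, for $j>q$, firm $z_j$ lies in a sector containing exactly one of $z_1,\dots,z_{j-1}$. Hence $e_1,\dots,e_q$ also occupy distinct sectors. Rename the sectors so that $e_c$ lies in sector $c$.

A tie of size $D$ between $u$ and $u'$ now offers $u$ the amount $F(3/D)$ for the sector of $u'$, and $F(2/D)$ for every other sector of $R$. It thus acts as a penalty, equal to its strength, for sharing a sector with $u'$. By (C4), the firms $w,h,h',v_1,\dots,v_{2m}$ all lie in sectors $1$ and $2$.

From now on, a \emph{switch} is a move between these two sectors. A switch changes the offer of $U$ by at most $\eta$. A switch by $v_s$ is therefore profitable if it gains more than $\Lambda$ from the remaining neighbors.

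\medskip\noindent\emph{STEP 4: The hubs and the order of the firms $v_s$.}
The firms $x_t$ together offer a hub at most $mF(1/(r+8))\le d$. A hub in the sector of $w$ would gain at least $d'B_0-d-\eta>\lambda d$ by switching. So both hubs are in the sector opposite to $w$.

Call $v_s$ \emph{off} if it is in sector $c_s$, and \emph{on} otherwise. Thus $x_t$ is on in sector $2$ and $y_t$ is on in sector $1$. Triangle $s$ has the following effects.
\begin{itemize}
\item[-] If $v_{s+1}$ is off, its penalty on $v_s$ is $L_s$ in both sectors.
\item[-] If $v_s$ is on, its penalty on $v_{s+1}$ is $L_s$ in both sectors.
\item[-] If $v_{s+1}$ is on, its penalty on $v_s$ is $2L_s$ when $v_s$ is off, and $0$ when $v_s$ is on.
\end{itemize}

Suppose $v_s$ is off and $v_{s+1}$ is on. By switching, $v_s$ gains $2L_s$ from triangle $s$. It loses at most $2L_{s-1}$ from triangle $s-1$, and at most $P$ from (C1) and (C2). The net gain exceeds $\Lambda$, a contradiction.

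The firms that are on therefore form an initial segment of $v_1,\dots,v_{2m}$. Moreover, the triangles have no effect on the gain from a switch by the last firm that is on, or by the first firm that is off.

\medskip\noindent\emph{STEP 5: The contradiction.}
Suppose first that $w$ is in sector $2$, so the hubs are in sector $1$. Consider the first firm that is off, if there is one. If it is $y_t$, switching saves the penalty $B>\Lambda$. If it is $x_t$, the only neighbors of each hub in sector $2$ are $x_1,\dots,x_{t-1}$. By \eqref{eq:J}, switching then gains
\[
2F(t/d)-2J_t-B\ge B>\Lambda.
\]
Hence every $v_s$ is on.

Suppose next that $w$ is in sector $1$, so the hubs are in sector $2$. Consider the last firm that is on, if there is one. If it is $y_t$, switching again saves $B$. If it is $x_t$, it currently receives nothing from the hubs, and switching replaces the penalty $J_t+B$ by $J_t$. Hence every $v_s$ is off.

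In both cases, all $x_t$ are in the sector of $w$. By \eqref{eq:sum}, a switch gives $w$ a gain of at least
\[
\sum_{t=1}^mJ_t-mB-2d'B_0-\eta>2\lambda d\ge\lambda d_w.
\]
This contradicts stability.
\end{proof}

A \emph{block attached at $X$} is a collection of new firms whose links lead only to one another and to $X$.

\begin{lemma}\label{lem:block}
For every $\eta\ge\lambda+2$ there are a block $\mathcal B(\eta)$ and a number $M(\eta)>0$ with the following property. If $\mathcal B(\eta)$ is attached at a firm $X$, then in no stable assignment is $X$ an $(R,\eta,M(\eta))$-selector for any $R$. In the licensing case, $M(\eta)$ and the size of the block are bounded by a polynomial in $e^\lambda$ and $\eta$.
\end{lemma}

\begin{proof}
Link a new firm $W$ to $X$. For each $q\in\{2,\dots,r-1\}$, add two copies of the circuit for $q$ and $\eta$, one with $(U,V)=(X,W)$ and one with $(U,V)=(W,X)$. Let $K$ be the total number of firms in these circuits, and put
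\[
C=F(1/(2r))+\eta+2\lambda.
\]
Take $b,\ell$ from Lemma~\ref{lem:leaves} for this $K$ and $M=\mu(K)+C+1$. Give $W$ a set of $\ell$ leaves and $b$ principal neighbors, the latter adjacent only to $X$ and $W$. This completes the block. Set $M(\eta)=\mu(2b)\ge\mu(K)$. The size bounds follow from the previous lemmas.

Suppose $X$ is an $(R,\eta,M(\eta))$-selector in a stable assignment. By confinement, $W$ and its principal neighbors lie in $R$. Some sector contains at least $b/r$ principal neighbors. Since $d_W\le2b$, each of these receives at most $F(1/(2r))$ from $W$. Its stability gives
\[
\pi_W(c)\le C\qquad(c\in R).
\]

Now let $c\in R^c$. By Lemma~\ref{lem:leaves}(b), $\pi_W(c)\ge\mu(K)+C+1$ and $c$ contains a leaf of $W$. The stability of this leaf and Lemma~\ref{lem:leaves}(a) give $\pi_W(c')\le\pi_W(c)+1+\lambda$ for all $c'$. Applying (a) once more, we see that $W$ is an $(R^c,\lambda+2,\mu(K))$-selector.

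Since $r\ge3$, one of $R$ and $R^c$ has between $2$ and $r-1$ elements. The corresponding circuit contradicts Lemma~\ref{lem:circuit}.
\end{proof}

\begin{lemma}\label{lem:trap}
There are an integer $D_0$ and a graph $\Gamma$, with more than $6r^2$ distinguished firms called \emph{terminals}, having the following property. Let $T$ be a set of at least $D_0$ firms outside $\Gamma$. Suppose every terminal is linked to every member of $T$, and $\Gamma$ has no other additional links. Then no stable assignment places all of $T$ in one sector.

In the licensing case, $D_0=O(\lambda)$ and $\Gamma$ has $e^{O(\lambda)}$ firms, with constants depending only on $r$.
\end{lemma}

\begin{proof}
\emph{STEP 1: A bound on prices.}
Put $\eta_1=\lambda+2$ and $\eta_{k+1}=\eta_k+M(\eta_k)+1$ for $1\le k<r$. Suppose the blocks $\mathcal B(\eta_1),\dots,\mathcal B(\eta_{r-1})$ are all attached at a firm $X$ that satisfies conclusion (a) of Lemma~\ref{lem:leaves}. We claim that, in a stable assignment,
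\begin{equation}\label{eq:cap}
\pi_X(c)<\eta_r\qquad\text{for all }c.
\end{equation}

List the prices at $X$ as $p_1\ge\dots\ge p_r=0$. If $p_1\ge\eta_r$, there is a least $k<r$ with $p_k-p_{k+1}\ge M(\eta_k)+1$. Let $R$ consist of the sectors with the $k$ highest prices. These prices are positive, so $\sigma_X\notin R$. By the minimality of $k$, they differ by at most $\eta_k-\eta_1$. Conclusion (a) now makes $X$ an $(R,\eta_k,M(\eta_k))$-selector, contrary to Lemma~\ref{lem:block}.

\medskip\noindent\emph{STEP 2: Construction.}
Let $K$ be one more than the total size of these blocks. Take $b,\ell$ from Lemma~\ref{lem:leaves} for this $K$ and $M=\eta_r$. Put $s=\lceil\eta_r\rceil+1+6r^2$, and let $D_0$ be the least positive integer with
\[
F(1/D_0)\ge2F(1)+4\lambda+2.
\]

Build a tree of depth three. The root and each firm at depth one have $b$ children. Each firm at depth two has $s$ children, which are the terminals. To the root and to each firm at depth one, attach $\ell$ leaves and its own copy of all the blocks from Step 1. This is $\Gamma$.

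Lemma~\ref{lem:leaves} applies to the root and to the firms at depth one, with their $b$ children as principal neighbors. So they satisfy \eqref{eq:cap}. The size bounds follow because the recursion for $\eta_k$ has only $r-1$ steps.

\medskip\noindent\emph{STEP 3: The contradiction.}
Suppose all of $T$ lies in sector $a$ in a stable assignment. Let $g$ be a firm at depth two, with parent $Z$, and suppose that $\sigma_g=a$. Each child $p$ of $g$ offers it at most $F(1)$ for $a$, and at least $F(1/D_0)$ for every sector outside $\{a,\sigma_p\}$.

As $r\ge3$, some sector $c\ne a$ contains at most half of these children. By moving to $c$, firm $g$ gains from its children at least
\[
\tfrac s2F(1/D_0)-sF(1)\ge2\lambda s+s\ge\lambda d_g+s.
\]
Stability requires $o_{Zg}(a)\ge s$. Then $\pi_Z(a)\ge s-1\ge\eta_r$, contrary to \eqref{eq:cap}. So no firm at depth two is in $a$.

By Lemma~\ref{lem:leaves}(b) and \eqref{eq:cap}, every firm at depth one must then be in $a$. Finally, choose a sector different from $a$ and from the sector of the root. It contains no principal neighbor of the root, so its price at the root is at least $\eta_r$. This contradicts \eqref{eq:cap}.
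\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:test}]
Proposition~\ref{prop:upper} shows that (iii) implies (ii), and (ii) clearly implies (i).

Suppose (iii) fails, and fix any $\lambda\ge0$. We use the pigeonhole device familiar from the construction of graphs with large chromatic number by \citet{Descartes}. Take $rD_0$ firms. For every subset $T$ of $D_0$ of them, add a separate copy of $\Gamma$ with its terminals linked to $T$. Every assignment places some such $T$ in one sector. By Lemma~\ref{lem:trap}, this network has no $\lambda$-stable assignment. Hence (i) fails.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(ii)]
The upper bound follows from Proposition~\ref{prop:upper}. For the lower bound, rescale so that $\beta=1$. For every $\lambda\ge\alpha+1$, the network just constructed has at most
\[
rD_0+2^{rD_0}|\Gamma|\le e^{C_r\lambda}
\]
firms, where $C_r$ depends only on $r$. Take $\lambda=(\ln n)/C_r$.
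\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(i)]
The upper bound follows from Proposition~\ref{prop:upper}(ii). It remains to find one network with no $0$-stable assignment. Denote the sectors by $+$ and $-$, and put $f=F(1/2)=\alpha+\beta>0$.

We first allow \emph{pins}. A pin is a leaf that is fixed in a prescribed sector, and that offers $0$ for this sector and $f$ for the other. The pins are removed in the last step.

\medskip\noindent\emph{STEP 1: A network with pins.}
A \emph{supplier} is a firm adjacent to $2D$ pins in $+$, to $D$ pins in $-$, and to two further neighbors. Put
\[
a=F\Big(\frac{2D+1}{3D+2}\Big),\qquad\gamma=a-F\Big(\frac{2D+2}{3D+2}\Big)>0,
\]
\[
\xi=\frac a{a+f},\qquad\theta=F(\xi)+F(1-\xi).
\]
A supplier in sector $-$ offers either further neighbor $a$ for $+$ if the other is in $-$, and $a-\gamma$ if the other is in $+$.

As $D\to\infty$, we have $\gamma\to0$ and $a\to\alpha+\beta/2$, so $\xi$ tends to a number in $[1/3,1/2)$. Since $F$ is strictly convex on $(0,1]$, the limit of $\theta$ exceeds $2f$. Fix $D\ge7$ so large that $1/4<\xi<1/2$ and there are integer multiples $\tau_1,\tau_2$ of $\gamma$ with
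\[
2f<\tau_1<\tau_2<\theta,
\]
all three gaps being at least $4\gamma$.

Take three firms $A,B,C$, and link $A$ to $B$. Let $B,C$ be the further neighbors of $\tau_1/\gamma$ suppliers, and let $C,A$ be the further neighbors of $\tau_2/\gamma$ suppliers. A \emph{private} supplier of a firm has that firm and a pin as its further neighbors. The sector of this pin lets us choose between the offers $a$ and $a-\gamma$.

Let $L$ be a large integer. Give each of $A$ and $C$ a set of $L$ pins in $-$ and $\lceil f/\gamma\rceil$ private suppliers. Give $B$ a set of $L$ private suppliers. Finally, give each $u\in\{A,B,C\}$ a number $n_u$ of pins in $+$, where
\begin{equation}\label{eq:pins}
n_A=L+O(1),\qquad n_C=L+O(1),\qquad n_B=aL/f+O(1).
\end{equation}
The exact values are chosen in the next step.

\medskip\noindent\emph{STEP 2: It has no equilibrium.}
For large $L$, pins in $+$ make up more than a quarter of the neighbors of each of $A,B,C$. These firms therefore offer at most $F(1/4)\le3f$ for $+$. A supplier obtains at most $(D+6)f$ in $+$ and at least $2Df$ in $-$. So all suppliers are in $-$ in any equilibrium.

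The share of neighbors in $+$ then tends to $1/2$ at $A$ and to $\xi$ at $B$, as $L\to\infty$. Write $s_u=\pm1$ for the sector of $u$, and let $I_u$ be its power in $+$ minus its power in $-$. Then
\begin{align*}
I_A&=\kappa_A-\tfrac12\theta s_B-\tfrac12\tau_2s_C+o(1),\\
I_B&=\kappa_B-fs_A-\tfrac12\tau_1s_C+o(1),\\
I_C&=\kappa_C-\tfrac12\tau_1s_B-\tfrac12\tau_2s_A.
\end{align*}
Here, if $t_u$ private suppliers of $u$ are set to offer $a-\gamma$, the number $\kappa_u+fn_u+\gamma t_u$ equals $fL$ plus a fixed constant for $u=A,C$, and $aL$ plus a fixed constant for $u=B$.

Starting from $t_u=0$, choose $n_u$ so that $0\le\kappa_u<f$. This choice satisfies \eqref{eq:pins}. Then choose $t_u\le\lceil f/\gamma\rceil$ so that $0\le\kappa_u<\gamma$. For large $L$, equilibrium now requires $s_A=-s_B$, $s_B=-s_C$ and $s_C=-s_A$, which is impossible. Fix such an $L$, and let $g$ be the total number of pins.

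\medskip\noindent\emph{STEP 3: Removing the pins.}
Arrange the firms of a complete graph of order $M$ around a circle. A \emph{window} is a set of $4g$ consecutive firms. For every window and every injection of the pins into it, add a new copy of the network from Step 1, identifying each pin with its image. All firms now follow the ordinary rules. As $M\to\infty$, each firm of the complete graph has $O(1)$ outside neighbors, each of degree $O(1)$.

Suppose there are equilibria for arbitrarily large $M$. Pass to a subsequence along which the share of the larger sector in the complete graph tends to some $p\ge1/2$. A member of the complete graph in that sector has power at most $(1-p)Mf+o(M)$. By moving, it obtains at least $pMf-o(M)$. Hence $p=1/2$, and every firm of the complete graph offers $f+o(1)$ for the sector opposite to its own.

The number of firms in $+$ in a window has average $2g+o(1)$. It changes by at most one when the window is shifted by one place. For large $M$, some window thus has $2g$ firms in each sector, and some copy has all its pins in their prescribed sectors.

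In that copy, the payoffs of the firms other than pins differ by $o(1)$ from those in the network with pins. Each of the finitely many assignments of that network has a strictly improving move. For large $M$ the move remains improving, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:eff}]
Take a star with $d$ leaves, and let the union $S$ consist of $k\ge1$ of them. The assumed inequality reads $kF(k/d)\ge\delta(\alpha k+\beta(d-k))$. By continuity, $F(x)\ge\delta\beta(1-x)/x$ on $(0,1]$. Thus $\int_0^1F=\infty$, and Theorem~\ref{thm:test} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:hard}]
Take $D_0$ and $\Gamma$ from Lemma~\ref{lem:trap}, and fix $Q\ge2$ with $Qr\ge D_0$. Given a $Qr$-uniform hypergraph, create a firm for each vertex. For each hyperedge $T$, add a copy of $\Gamma$ with its terminals linked to $T$. Since $\Gamma$ is fixed, this takes polynomial time. In the second case of Theorem~\ref{thm:GL}, Lemma~\ref{lem:trap} shows that there is no $\lambda$-stable assignment.

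For the first case, we construct an assignment in which all offers are small. Let $\Gamma^*$ be $\Gamma$ with one additional node $\tau$ adjacent to all terminals. Orient its links as follows.
\begin{itemize}
\item[-] Terminals point to $\tau$, children in the tree point to their parents, and leaves point to their neighbors.
\item[-] In each block, $W$ points to $X$, and the principal neighbors of $W$ point to both $W$ and $X$.
\item[-] In each circuit, active firms point to $U$ and passive firms point to $V$. Each $x_t$ points to the hubs. A cell on $A$ points to the members of $A$, and its passive neighbors point to it.
\end{itemize}
Every outdegree is at most $2r$.

For each node $j$, form as many disjoint groups of $2r$ in-neighbors as possible. Every node belongs to at most $2r$ groups, so Hall's theorem gives distinct representatives for all groups. For each $j$, assign the representatives of its groups to the $r$ sectors in cyclic order. Assign the remaining nodes arbitrarily. Then $k_j(c)\ge\lfloor(d_j-2r)/(2r^2)\rfloor$, and so
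\begin{equation}\label{eq:bal}
d_j\le6r^2\max\{k_j(c),1\}\qquad\text{for all }j\text{ and }c.
\end{equation}
Apply this to $\tau$, whose degree exceeds $6r^2$. Every sector contains at least a fraction $1/(6r^2)$ of the terminals.

Use this assignment on each copy of $\Gamma$, and use the promised coloring on the vertices of the hypergraph. Inequality \eqref{eq:bal} still holds at the firms of $\Gamma$ other than terminals. It holds at the hypergraph vertices, whose neighborhoods are disjoint unions of terminal sets. It holds at the terminals because $Qr+1\le6r^2(Q-1)$.

Every offer of $j$ for $c$ is at most $F(\max\{k_j(c),1\}/d_j)\le\lambda_0$. No move can therefore give a firm $i$ more than $\lambda_0d_i$, and the assignment is $\lambda_0$-stable. Since $\lambda$ may be any constant at least $\lambda_0$, the statement on approximation follows.
\end{proof}

\end{document}
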